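# Which Sets of Partial Stable Models Belong to Finite Support Programs?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marek and Remmel showed that the Gelfond–Lifschitz operator of a normal propositional program is upper-half continuous exactly when the program has the finite support property (FSP). We characterize the sets of partial stable models of FSP-programs over a fixed countably infinite set of atoms, with no auxiliary atoms allowed. For ordinary stable models, a program can be replaced by an FSP-program as soon as its models form a topologically closed set. For partial stable models this is false, and we identify the missing requirement as an interpolation property, the *grafting condition*. We also discuss programs with cardinality constraints.

## 1 Introduction

A basic way to measure a class of logic programs is to describe the families of models it can define. Marek, Nerode and Remmel [12, 13] matched the stable models of recursive programs, up to a recursive coding, with the paths through recursive trees. In that correspondence, finiteness of supports goes with finite branching. Ferry [6] characterized the families of stable models of arbitrary propositional programs topologically. Hitzler [9] studied continuity of the Gelfond–Lifschitz operator $GL_P$ in the Cantor topology. Marek and Remmel [14] proved that $GL_P$ is always lower-half continuous, and that it is upper-half continuous exactly when $P$ is an FSP-program. Three-valued realizability has been studied mainly in argumentation, where complete labellings of frameworks with collective attacks correspond to partial stable models [1]. Pührer [16], Linsbichler, Pührer and Strass [11], and Dvořák, Keshavarzi Zafarghandi and Woltran [5] treat finite vocabularies, over which every program is FSP. Andrews and San Mauro [2] determine the complexity of reasoning in infinite finitary frameworks.

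The theorem of [14] says when the *operator* of a program is that of an FSP-program. In this paper we ask when its *models* are. Call two programs over the same atoms *equivalent* if they have the same partial stable models. Equivalent programs have the same stable, well-founded and regular models. Which programs are equivalent to FSP-programs? We know of no earlier treatment of this question.

Continuity forces the set of models to be closed. We shall see that this is not enough, and we shall give a necessary and sufficient condition that refers only to the models.

### 1.1 Contributions of the paper

All programs are normal and propositional, over a countably infinite set of atoms.

1. A set of partial interpretations is the set of partial stable models of an FSP-program over the same atoms if and only if it is closed, is balanced, and satisfies the grafting condition (Proposition 4.6). This is the main result. The terms are defined in Section 3.
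2. A program with a closed set of partial stable models need not be equivalent to an FSP-program (Example 3.1), in contrast with the two-valued case (Proposition 3.1).
3. For a closed set, the existence of an FSP-program realizing it is an arithmetical property of its finite restrictions (Proposition 5.1).

## 2 Preliminaries

Let $At=\{p_1,p_2,\dots\}$. A *program* is a set of clauses $p\leftarrow q_1,\dots,q_m,\neg r_1,\dots,\neg r_n$. A *proof scheme* for $p$ is a finite derivation of $p$ in which negated atoms are ignored. Its *support* is the set of atoms negated in the clauses used. The set $GL_P(M)$ consists of the atoms with a support disjoint from $M$ [14, Proposition 4.3]. The fixed points of $GL_P$ are the *stable models* [8]. An *FSP-program* is one in which every atom has finitely many inclusion-minimal supports.

We work with arbitrary sets of literals. The complement of a literal $\ell$ is $\bar\ell$. Let $L_n$ be the set of literals over $p_1,\dots,p_n$, and let $x|n=x\cap L_n$. Restriction binds more tightly than union. For a family $S$, put $S|n=\{x|n:x\in S\}$. The *halves* $x^+$ and $x^-$ are the sets of positive and negative literals of $x$. The letters $\sigma,\tau$ range over signs. Power sets carry the compact product topology.

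Sets $x,y$ are *compatible*, written $x\perp y$, if no literal of $x$ has its complement in $y$. A set $x$ is *consistent*, or a *partial interpretation*, if $x\perp x$. Put
$$x^*=\{\ell:\bar\ell\notin x\}.$$
This is the conflation operation of four-valued semantics. We have $x^{**}=x$, and $x\perp y$ if and only if $x\subseteq y^*$.

Define
$$\Psi_P(x)=\{p:\text{some support }U\text{ of }p\text{ has }\neg q\in x\text{ for all }q\in U\}\cup\{\neg p:\text{every support of }p\text{ meets }x^+\}.$$
If $x$ has true atoms $I$ and non-false atoms $J$, then $\Psi_P(x)$ has true atoms $GL_P(J)$ and non-false atoms $GL_P(I)$. The consistent fixed points of $\Psi_P$ are the *partial stable models* of $P$ [15, 7]. We denote their set by $PS(P)$.

The operator $\Psi_P$ is monotone, each half of $\Psi_P(x)$ depends only on the opposite half of $x$, and $\Psi_P(x^*)=\Psi_P(x)^*$. Consequently
$$x\perp y\quad\Longrightarrow\quad\Psi_P(x)\perp\Psi_P(y).\tag{1}$$
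If $P$ is FSP, there is a nondecreasing function $f$ with $f(k)>k$ such that $\Psi_P(x)|k$ depends only on $x|f(k)$. We write $f^2(k)$ for $f(f(k))$.

## 3 Closed families and the grafting condition

We begin with the two-valued case, which is elementary. Compare Ferry's characterization for arbitrary programs [6].

**Proposition 3.1.** *A family $\mathcal M$ of subsets of $At$ is the family of stable models of an FSP-program if and only if it is a closed antichain.*

Proof: Necessity follows from the continuity and antimonotonicity of $GL_P$. The empty family is realized by $p_1\leftarrow\neg p_1$.

Let $\mathcal M$ be a nonempty closed antichain, and put $A_n=\{p_1,\dots,p_n\}$. By compactness, for each $k$ there is $n_k\ge k$ such that members $M,M'$ of $\mathcal M$ with $M'\cap A_{n_k}\subseteq M$ agree on $A_k$. For $p_k\in M\in\mathcal M$, put into $Q$ the clause with head $p_k$ whose body consists of the negations of the atoms of $A_{n_k}\setminus M$. Then $Q$ is FSP and every member of $\mathcal M$ is stable.

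Let $X$ be stable. Whenever $p_k\in X$, the set $X\cap A_k$ lies in a member of $\mathcal M$. By closedness, $X\subseteq M$ for some $M\in\mathcal M$. Hence $X=GL_Q(X)\supseteq GL_Q(M)=M$. $\Box$

Now let $S$ be a set of partial interpretations. Put
$$\hat S=S\cup\{v^*:v\in S\},$$
and let $\mathcal U$ be the class of all unions of members of $\hat S$, including the empty union.

We call $S$ *balanced* if $Y^\sigma\subseteq W$ implies $Y\subseteq W$, for all $Y,W\in\hat S$ and both signs $\sigma$.

A class $\mathcal X\supseteq\mathcal U$ of sets of literals is *safe* if, whenever $a,c\in\mathcal X$, $a$ is consistent and $a\perp c$, there is $v\in S$ with $a\subseteq v$ and $v\perp c$. The next proposition is a form of the familiar argument that extends an admissible set to a complete one [3].

**Proposition 3.2.** *For every program $P$, the set $S=PS(P)$ is balanced, and the class of sets $x$ with $x\subseteq\Psi_P(x)$ is safe.*

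Proof: Members of $\hat S$ are fixed points of $\Psi_P$. This gives balance and shows that the class contains $\mathcal U$. Given $a$ and $c$, iterate $\Psi_P$ transfinitely from $a$, taking unions at limits. The iterates increase. By (1), they stay consistent and compatible with $c$. They reach a member of $S$. $\Box$

In particular, $\mathcal U$ is safe for every program. Our condition asks that this survive when a finite piece of one more model is attached to a union.

For $n\ge k$, a *$(k,n)$-graft* is a pair $(E,Y)$ with $E\in\mathcal U$ and $Y\in\hat S\cup\{\emptyset\}$ such that, for some sign $\sigma$,
$$Y^\sigma\cap(L_n\setminus L_k)\subseteq E.$$

We say that $(k,n)$ *fits* $(k',n')$ if the following holds for every $(k,n)$-graft $(E,Y)$ and every $(k',n')$-graft $(E',Y')$:

> If $E\cup Y|n$ is consistent and compatible with $E'\cup Y'|n'$, then some $v\in S$ contains $E\cup Y|k$ and is compatible with $E'\cup Y'|k'$.

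Fitting is preserved when $n$ or $n'$ is increased. The set $S$ satisfies the *grafting condition* if
$$\forall k\ \exists n\ge k\ \forall k'\ \exists n'\ge k':\quad (k,n)\text{ fits }(k',n')\ \text{ and }\ (k',n')\text{ fits }(k,n).$$

**Proposition 3.3.** *If $P$ is an FSP-program, then $PS(P)$ is closed and satisfies the grafting condition.*

Proof: Closedness follows from the continuity of $\Psi_P$. Take $f$ as in Section 2. Let $(E,Y)$ be a $(k,f^2(k))$-graft with sign $\sigma$, and put $x=E\cup Y|f(k)$. Then $x\supseteq Y^\sigma|f^2(k)$, so $\Psi_P(x)\supseteq Y^{-\sigma}|f(k)$. Also $\Psi_P(x)$ contains $E$ and $Y^\sigma|k$. Thus $x\subseteq\Psi_P(x)$. By Proposition 3.2, $(k,f^2(k))$ fits $(k',f^2(k'))$ for all $k,k'$. $\Box$

**Example 3.1.** Let $P$ contain the clauses $s\leftarrow\neg s'$ and $s'\leftarrow\neg s$ for each $s\in\{p,q,r_1,r_2,\dots\}$, together with
$$p\leftarrow q,r_i\qquad(i\ge1).$$
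Order the truth values by false $<$ undefined $<$ true. The partial stable models are the interpretations in which each $s'$ is the negation of $s$, and $p\ge\min(q,r_i)$ for all $i$. They form a closed set. Among them are
$$u=\{q,\neg q'\},\qquad u_i=\{r_i,\neg r_i'\},\qquad v_i=u\cup u_i\cup\{p,\neg p'\}.$$
Choose $k'$ with $p,p'\in L_{k'}$. Given $n'\ge k'$, choose $i$ with $r_i,r_i'\notin L_{n'}$. Then $(u\cup u_i,\emptyset)$ is a $(0,n)$-graft for every $n$, and $(v_i^*,u^*)$ is a $(k',n')$-graft.

The set $u\cup u_i$ is consistent and compatible with $v_i^*\cup u^*|n'$. But every partial stable model containing $u\cup u_i$ contains $p$, while $\neg p\in u^*|k'$. So the grafting condition fails, and $P$ is equivalent to no FSP-program. $\Box$

## 4 From the grafting condition to an FSP-program

Throughout Sections 4.1–4.3, $S$ is closed, is balanced and satisfies the grafting condition. Thus $\hat S$ is compact, and the graft $(\emptyset,\emptyset)$ shows that $S\ne\emptyset$.

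We construct a program in stages. Each stage fixes the defining equations of finitely many more atoms and excludes one finite pattern that does not occur in $S$. Building an operator from partial information is also the method of the finite realizability algorithm in [11]. Here we need an invariant ensuring that no stage ever has to be undone.

### 4.1 Rule systems

A *rule* is an expression $U\vdash\ell$, whose *body* $U$ is a finite set of literals of the sign opposite to that of the *head* $\ell$. For a set $F$ of rules, $F(x)$ is the set of heads of the rules with body contained in $x$. A *system* is a set $F$ of rules, finitely many for each head, such that:

- **(S1)** rules with complementary heads have incompatible bodies;
- **(S2)** $Y\subseteq F(Y)$ for all $Y\in\hat S$.

By (S1), $x\perp y$ implies $F(x)\perp F(y)$. Applying this to $Y\perp Y^*$ gives $F(Y)=Y$ for all $Y\in\hat S$.

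A *modulus* of $F$ is a nondecreasing $f$ with $f(k)>k$ such that rules with heads in $L_k$ have bodies in $L_{f(k)}$. The system is *complete at $d$* if, for every $\ell\in L_d$ and every $x$, either $\ell\in F(x)$ or $\bar\ell\in F(x^*)$.

A set $x$ is *$F$-sound* if $x\subseteq F(x)$. Let $\mathrm{core}(x)$ be the union of the members of $\hat S$ contained in $x$, and put
$$\mathcal G(F)=\{x: x\text{ is }F\text{-sound and }x\setminus\mathrm{core}(x)\text{ is finite}\}.$$
This class contains $\mathcal U$ and is closed under finite unions. We call $F$ *safe* if $\mathcal G(F)$ is safe. Safety will be our invariant.

If $a$ is a consistent member of a safe class $\mathcal X$, there is a least member of $S$ containing $a$. To see this, apply safety with $c=\bigcup\{v^*:a\subseteq v\in S\}$. We denote this least member by $\mathrm{cl}(a)$. Safety now gives
$$c\in\mathcal X,\ c\perp a\quad\Longrightarrow\quad c\perp\mathrm{cl}(a).\tag{2}$$
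In particular, every member of $\hat S$ containing $a$ contains $\mathrm{cl}(a)$.

The *canonical rules for $\ell$ at precision $n$* are the rules $Y^\sigma|n\vdash\ell$, where $\ell\in Y\in\hat S$ and $\sigma$ is opposite to the sign of $\ell$.

A set of rules $G$ *refines* $F$ if the body of each rule of $G$ contains the body of a rule of $F$ with the same head. Then $G$ inherits (S1), and a system refining a safe system is safe. By (S2), the canonical rules for $\ell\in L_k$ at any precision $n\ge f(k)$ refine $F$.

**Proposition 4.1.** *Let $F$ be a system with modulus $f$, let $b$ be $F$-sound, and let $n\ge f^2(k)$.*

*(a) Suppose $W\in\hat S$ and $b^\sigma|n\subseteq W\cup L_k$. Then $x=W\cup b|f(k)$ belongs to $\mathcal G(F)$, and $x\subseteq z\cup F(z)$ for every $z\supseteq W\cup b^\sigma|n$.*

*(b) Suppose $F$ is safe and $y\in\mathcal G(F)$ is consistent. If $b^\sigma|n$ is compatible with $y\cup(\mathrm{cl}(y)\setminus L_k)$, then it is compatible with $\mathrm{cl}(y)$.*

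Proof: (a) We have $b^{-\sigma}|f(k)\subseteq F(b^\sigma|n)$, and both $x$ and $z$ contain $b^\sigma|n$. Also $b^\sigma|k\subseteq F(b^{-\sigma}|f(k))\subseteq F(x)$. All other literals of $x$ lie in $W$.

(b) Apply (a) with $W=\mathrm{cl}(y)^*$ and $z=W\cup b^\sigma|n$. Since $z\perp y$ and $y$ is sound, $F(z)\perp y$. Thus $x\perp y$, and (2) gives $x\perp\mathrm{cl}(y)$. Finally, $x\supseteq b^\sigma|n$. $\Box$

When $b\in\hat S$, we call the set $x$ in (a) a *patch* for $(F,f)$.

**Proposition 4.2.** *Let $F$ be safe and complete at $d$, and let the rules with heads in $L_d$ have bodies in $L_e$, where $e\ge d$. Let $y\in\mathcal G(F)$ be consistent. If $x$ contains $F(x)|d$, $y|d$ and $\mathrm{cl}(y)\cap(L_e\setminus L_d)$, then $x\supseteq\mathrm{cl}(y)|e$.*

Proof: Put $c=\mathrm{cl}(y)^*\cup x^*|d$. The assumptions give $c\perp y$ and $x^*|e\subseteq c$. If $\bar\ell\in x^*|d$, then $\ell\notin F(x)$, so completeness gives $\bar\ell\in F(x^*|e)\subseteq F(c)$. Hence $c\in\mathcal G(F)$. By (2), $c\perp\mathrm{cl}(y)$, so $\mathrm{cl}(y)|d\subseteq x$. $\Box$

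### 4.2 Extending a system

Let $F$ be a system with modulus $f$. Let $R$ be a finite set of rules with heads in $L_k$ that satisfies (S1) and includes all rules of $F$ with such heads. Put $t_0=k$ and $t_{j+1}=f^2(t_j)$. The *extension of $F$ by $R$ at $k$* is the system $G$ consisting of $R$ and, for each $j\ge1$, the canonical rules at precision $t_{j+1}$ for the literals of $L_{t_j}\setminus L_{t_{j-1}}$.

The rules of $G$ with heads outside $L_k$ refine $F$. So $F\cup G$ also satisfies (S1).

Fix a safe class $\mathcal X$ of $F$-sound sets containing all patches for $(F,f)$. Say that $W\in\hat S$ *can be improved in $z$* if some $x\in\mathcal X$ satisfies $W\subsetneq x\subseteq z\cup F(z)$. For consistent $a\in\mathcal X$,
$$z\perp a\quad\Longrightarrow\quad\mathrm{cl}(a)^*\text{ cannot be improved in }z.\tag{3}$$
Indeed, such an $x$ would be compatible with $a$, and hence contained in $\mathrm{cl}(a)^*$ by (2).

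**Proposition 4.3.** *In this setting, $G$ is safe provided that the following hold for all $z\in\mathcal G(G)$.*

*(i) If $a\in\mathcal X$ is consistent, $z\perp a$ and $\mathrm{cl}(a)^*\subseteq z\subseteq\mathrm{cl}(a)^*\cup L_k$, then $z=\mathrm{cl}(a)^*$.*

*(ii) If $z$ is consistent, $G(z)|k\subseteq z$, $v\in S$ and $v\subsetneq z\subseteq v\cup L_k$, then $v$ can be improved in $z$.*

Proof: We first observe that if $z\in\mathcal G(G)$, $W\in\hat S$, $W\subseteq z$, and $z\setminus W$ is finite but not contained in $L_k$, then $W$ can be improved in $z$. Take the least $j$ with $z\setminus W\subseteq L_{t_j}$, and a literal $\ell\in z\setminus W$ outside $L_{t_{j-1}}$. Soundness gives $Y\in\hat S$ with $\ell\in Y$ and $Y^\sigma|t_{j+1}\subseteq z$. By Proposition 4.1(a), the patch $W\cup Y|f(t_j)$ is an improvement.

Next we show that (2) extends to consistent $a\in\mathcal X$ and arbitrary $c\in\mathcal G(G)$. Suppose $c\perp a$, and put $W=\mathrm{cl}(a)^*$ and $z=c\cup W$. By (2), $\mathrm{core}(c)\subseteq W$, so $z\setminus W$ is finite. The observation and (3) give $z\setminus W\subseteq L_k$. By (i), $z=W$, so $c\perp\mathrm{cl}(a)$.

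Now let $a,c\in\mathcal G(G)$, with $a$ consistent and $a\perp c$. Consider the members of $S$ that contain $\mathrm{core}(a)$ and are compatible with $a\cup c$. By the previous paragraph, $\mathrm{cl}(\mathrm{core}(a))$ is one of them. They form a closed family, so there is a maximal one, $v$.

Let $z$ be the closure of $a\cup v$ under the rules of $R$. By (S1), each round of rule applications preserves $G$-soundness, consistency and compatibility with $c$. The set $z\setminus v$ is finite.

Suppose $z\ne v$. By the observation or by (ii), there is $x\in\mathcal X$ with
$$v\subsetneq x\subseteq z\cup F(z)\subseteq(F\cup G)(z).$$
The last set is consistent, contains $a$ and is compatible with $c$. So $x$ is consistent and compatible with $a\cup c$, and by the second paragraph the same holds for $\mathrm{cl}(x)$. This contradicts the maximality of $v$. Hence $a\subseteq z=v$, and $v\perp c$. $\Box$

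**Proposition 4.4.** *There is a safe system.*

Proof: Let $n(k)$ and $n'(k,k')$ be witnesses for the grafting condition. Choose a nondecreasing $m$ such that $m(k')$ exceeds $k'$, $n(k')$, and $n'(k,k')$ for all $k\le k'$. Then $(k,m(k))$ fits $(k',m(k'))$ for all $k,k'$. By balance and compactness, we may increase $m$ so that for all $Y,W\in\hat S$,
$$Y^\sigma|m(k)\subseteq W\quad\Longrightarrow\quad Y|k\subseteq W.\tag{4}$$

Let $B$ consist of the canonical rules for $p_k$ and $\neg p_k$ at precision $m(k)$, for all $k$. Suppose rules for $\ell\in Y$ and $\bar\ell\in Y'$ had compatible bodies. Then (4) would give $\ell\in (Y')^*$, which is impossible. So $B$ is a system with modulus $m$.

Let $\mathcal X$ consist of $\mathcal U$ and the patches for $(B,m)$. Each member has the form $E\cup Y|m(k)$ for a $(k,m^2(k))$-graft $(E,Y)$. By (4), every member of $\hat S$ that contains $E\cup Y|k$ contains all of $E\cup Y|m(k)$. Applying this to $v$ and $v^*$, where $v$ is supplied by fitting, we see that $\mathcal X$ is safe.

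Extend $B$ by the empty set of rules at $0$. Conditions (i) and (ii) of Proposition 4.3 hold trivially. $\Box$

### 4.3 Excluding a finite pattern

**Proposition 4.5.** *Let $F$ be a safe system, complete at $d$, and let $w\subseteq L_k$ with $w\notin S|k$. Then there are $d'>d$ and a safe system $G$, complete at $d'$ and with the same rules as $F$ for heads in $L_d$, such that no consistent $x$ with $x|k=w$ satisfies $G(x)|d'=x|d'$.*

Proof: An unwanted set can be excluded by deriving a literal it lacks, or by failing to derive a literal it contains. Steps 1–3 arrange the first outcome for sets that are close to unions of models. Steps 4–6 complete the system while deriving so little that the second outcome handles the rest. Every system below has the same rules as $F$ for heads in $L_d$.

**Step 1: Targets.** Let $f$ be a modulus of $F$, and put $e=\max(k,f(d))$. Let
$$\mathcal Y=\{a: a\text{ is consistent and }F\text{-sound},\ a|k=w,\ a\setminus\mathrm{core}(a)\subseteq L_d\}.$$
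This class, which may be empty, is compact because $\hat S$ is compact. It is contained in $\mathcal G(H)$ for every system $H$ considered below.

Let $a\in\mathcal Y$. A member of $\hat S$ that contains one half of $a$ contains $a$, by soundness, and hence contains $\mathrm{cl}(a)$. By compactness, there is $r_a\ge e$ such that every member of $\hat S$ containing one half of $a|r_a$ contains $\mathrm{cl}(a)|e$. Finitely many of the neighborhoods $\{x:x|r_a=a|r_a\}$ cover $\mathcal Y$. We obtain $r\ge e$ and a map $T$ on $\mathcal Y$, with $T(a)$ depending only on $a|r$, such that:

- **(T1)** every member of $\hat S$ containing one half of $a|r$ contains $T(a)$;
- **(T2)** $T(a)=\mathrm{cl}(a')|e$ for some $a'\in\mathcal Y$ with $a'|d=a|d$.

**Step 2: Target rules.** For each $j>d$, replace the rules of $F$ for $p_j$ and $\neg p_j$ by the canonical rules at precision $\max(r,f(j))$. The resulting system $F_0$ refines $F$, so it is safe. Let $f_0$ be a modulus of $F_0$. For $h\ge\max(r,f_0^2(e))$, consider the *target rules*
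$$a^\sigma|h\vdash\ell\qquad(a\in\mathcal Y,\ \ell\in T(a)^{-\sigma}\setminus L_d).$$

We claim that adding them preserves (S1) when $h$ is large. If such a body were compatible with the body of a canonical rule of $F_0$ for $\bar\ell\in Y$, then $a^\sigma|r\subseteq Y^*$. By (T1) we would get $\ell\in Y^*$, which is impossible.

Suppose two target rules violated (S1) for arbitrarily large $h$. Compactness would give $a,b\in\mathcal Y$ with $a^+\perp b^-$ and with $T(a),T(b)$ incompatible. Soundness and (S1) give $a^-\perp b^+$, so $a\cup b$ is consistent. By (T1), the consistent set $\mathrm{cl}(a\cup b)$ contains $T(a)\cup T(b)$, a contradiction.

Fix a large $h$. Let $F_1$ be the extension of $F_0$ at $e$ by the target rules together with the rules of $F_0$ with heads in $L_e$. We apply Proposition 4.3 with $\mathcal X=\mathcal G(F_0)$. In view of (3), it suffices to show that $W$ can be improved in $z$ whenever $W\in\hat S$, $z\in\mathcal G(F_1)$ and $W\subsetneq z\subseteq W\cup L_e$.

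If $z$ is $F_0$-sound, then $z$ itself is an improvement. Otherwise some $\ell\in z\setminus W$ is the head of a target rule with body $a^\sigma|h\subseteq z$. By (T1), this body is not contained in $W$, so $a^\sigma|e\not\subseteq W$. By Proposition 4.1(a), $W\cup a|f_0(e)$ is an improvement. Thus $F_1$ is safe.

**Step 3: Levels.** Let $f_1$ be a modulus of $F_1$, and put
$$n_0=d,\qquad n_1=e,\qquad n_2=f_1^2(n_1),\qquad t=f_1^2(n_2).$$
Choose $n_3\ge t$ with the following property.

- **(N)** Suppose $x$ is consistent, $x|k=w$, $x|d\subseteq F(x)$, and every literal of $x\cap(L_{n_3}\setminus L_d)$ lies in some $Y\in\hat S$ with $Y|n_3\subseteq x$. Then $x|t\in\mathcal Y|t$.

Such an $n_3$ exists, since any cluster point of counterexamples with $n_3\to\infty$ would belong to $\mathcal Y$. For $j\ge3$, put $n_{j+1}=f_1^2(n_j)$. The *level* of a literal is the least $j$ for which it belongs to $L_{n_j}$.

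For $a\in\mathcal Y$, put
$$U_a=a^+|t,\qquad V_a=a^-|n_2\ \cup\ (T(a)^-\setminus L_d).$$
Let $F_2$ consist of the rules of $F$ with heads in $L_d$, together with:

- **(R1)** $U_a\vdash\ell$, for $a\in\mathcal Y$ and $\ell\in V_a\setminus L_d$;
- **(R2)** $V_a\vdash\ell$, for $a\in\mathcal Y$ and $\ell\in T(a)^+\setminus L_d$;
- **(R3)** the canonical rules at precision $n_{\max(j,3)+1}$, for each literal of level $j\ge1$.

The system $F_2$ refines $F_1$. For heads in $a^-|n_2$ this follows from the $F_1$-soundness of $a$. For heads in $T(a)$ it follows because the bodies of target rules lie in $L_{f_1(e)}$. Hence $F_2$ is safe and $\mathcal G(F_2)\subseteq\mathcal G(F_1)$. The system $F_2$ has a modulus $f_2$ with $f_2(n_j)=n_{j+1}$ for $j\ge3$.

**Step 4: Completion.** For consistent $y\in\mathcal G(F_2)$, put
$$y[i]=y\cup(\mathrm{cl}(y)\setminus L_{n_i}).$$
For $j\ge1$ and $W\in\hat S$ we have
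$$y[j]^\sigma|n_{j+1}\subseteq W\quad\Longrightarrow\quad\mathrm{cl}(y)|n_j\subseteq W.\tag{5}$$
Indeed, Proposition 4.1(b) for $F_1$, with $b=W^*$ and sign $-\sigma$, gives $\mathrm{cl}(y)^\sigma|n_{j+1}\subseteq W$. Applying $F_1$ gives the other half of $\mathrm{cl}(y)|n_j$.

The *closure rules of type $i$*, for $0\le i\le6$, are
$$y[i]^\sigma|n_{i+4}\vdash\ell,$$
where $y\in\mathcal G(F_2)$ is consistent, $\ell\in\mathrm{cl}(y)^{-\sigma}$, and the level $j$ of $\ell$ satisfies
$$\max(i,1)\le j\le\min(i+3,6).$$

We check that adding them to $F_2$ preserves (S1). Consider the displayed rule and a rule $V\vdash\bar\ell$ that is a closure rule or belongs to $F_2$. There is a set $V'\subseteq V\cap L_{n_{i+4}}$ with two properties:

1. Every member of $\hat S$ containing $V'$ contains $\bar\ell$.
2. $V'$ consists of a set $b^\tau|n$, with $b$ $F_1$-sound and $n\ge f_1^2(n_j)$, and possibly further literals outside $L_{n_j}$.

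For (R1) take $a^+|t$. For (R2) take $a^-|n_2$. For a canonical rule arising from $Y$ take $Y^\tau|n_{j+1}$. In these three cases $V'$ contains the body of an $F_1$-rule for $\bar\ell$. For a closure rule arising from $y'$, take $y'[j]^\tau|n_{j+1}$ and use (5).

If the two bodies were compatible, then $V'\perp y[i]$, and so $V'\perp y[j]$. By property 2 and Proposition 4.1(b), $V'\subseteq\mathrm{cl}(y)^*$. By property 1, $\bar\ell\in\mathrm{cl}(y)^*$, contradicting $\ell\in\mathrm{cl}(y)$.

All rules so far with heads in $L_{n_6}$ have bodies in $L_{n_{10}}$. For each $\ell$ of level $1,\dots,6$, add the *default rules* $V\vdash\bar\ell$. Here $V\subseteq L_{n_{10}}$ consists of literals of the sign of $\ell$, contains $\ell$, and is incompatible with the body of every closure rule and every $F_2$-rule for $\ell$. These rules preserve (S1), since two default rules with complementary heads have complementary literals in their bodies. Note that a consistent set cannot contain both the head and the body of a default rule.

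Put $d'=n_6$. Let $G$ be the extension of $F_2$ at $d'$ by the closure rules, the default rules, and the rules of $F_2$ with heads in $L_{d'}$.

The system $G$ is complete at $d'$. Let $\ell$ have level $1,\dots,6$. If $\bar\ell\notin x$ and $\ell\notin G(x)$, then the half of $x^*|n_{10}$ containing $\ell$ is the body of a default rule for $\bar\ell$, so $\bar\ell\in G(x^*)$. If $\bar\ell\in x$, apply the same argument to $\bar\ell$ and $x^*$.

**Step 5: Recovering a model from a closure rule.** We claim that if $G(x)|d'\subseteq x$, $y\in\mathcal G(F_2)$ is consistent and $i\le3$, then
$$y[i]^\sigma|n_{i+4}\subseteq x\quad\Longrightarrow\quad\mathrm{cl}(y)|n_3\subseteq x.\tag{6}$$
We use induction on $i$. The rules of $F_2$ put $y^{-\sigma}|n_{i+3}$ into $x$. The closure rules of type $i$ put into $x$ the literals of $\mathrm{cl}(y)^{-\sigma}$ of levels $\max(i,1),\dots,i+3$.

If $i\ge1$, then $x\supseteq y[i-1]^{-\sigma}|n_{i+3}$, and the induction hypothesis applies. If $i=0$, then $x$ contains both halves of $y[0]|n_3$, and Proposition 4.2 for $F_2$ supplies $\mathrm{cl}(y)|d$. This proves (6).

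**Step 6: Safety of $G$.** We apply Proposition 4.3 with $\mathcal X=\mathcal G(F_2)$.

For (i), suppose $z\setminus\mathrm{cl}(a)^*$ is nonempty, and let $\bar\ell$ be a member of greatest level $j$. Then $\ell\in\mathrm{cl}(a)$ and $z\perp a[j]$. If $j\ge1$, the closure rule of type $j$ for $\ell$ arising from $a$ has a body compatible with $z$. But $z$ contains the body of a rule for $\bar\ell$, contradicting (S1). If $j=0$, then $z\in\mathcal G(F_2)$, and (2) gives $z\subseteq\mathrm{cl}(a)^*$, again a contradiction.

For (ii), if $z$ is $F_2$-sound, then $z$ is an improvement. Otherwise take $\ell\in z\setminus F_2(z)$. Then $\ell\notin v$, so $\ell\in L_{d'}$. Since $z$ is consistent, $\ell$ is the head of a closure rule with body $y[i]^\sigma|n_{i+4}\subseteq z$.

If $i\le3$, then (6) gives $\mathrm{cl}(y)^\sigma|n_{i+4}\subseteq z$, so $\ell\in F_2(z)$ by (R3). This is impossible. Hence $i\ge4$, and $z\supseteq y[6]^\sigma|n_8$.

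By (5), $v$ does not contain $y[6]^\sigma|n_7$. Since $z\setminus v\subseteq L_{n_6}$, it follows that $y^\sigma|n_6\not\subseteq v$. By Proposition 4.1(a) for $F_2$, the set $v\cup y|n_7$ is an improvement. Thus $G$ is safe.

**Step 7: Exclusion of $w$.** Suppose $x$ is consistent, $x|k=w$ and $G(x)|d'=x|d'$.

First, $x$ contains no set $V_a$. If it did, (R2) would give $x\supseteq T(a)\setminus L_d$, and the rules with heads in $L_d$ would give $x\supseteq a|d$. Take $a'$ as in (T2). Proposition 4.2 gives $x\supseteq\mathrm{cl}(a')|e$. Then
$$w=x|k\supseteq\mathrm{cl}(a')|k\supseteq a'|k=w,$$
contradicting $w\notin S|k$.

Next, $x$ contains no set $U_a$. Otherwise (R1) and the rules with heads in $L_d$ would give $x\supseteq V_a$.

Therefore each literal $\ell\in x$ of level $1$, $2$ or $3$ is derived from $x$ by a canonical rule or by a closure rule of type at most $3$. In the first case, $\ell\in Y\in\hat S$ with $Y^\sigma|n_4\subseteq x$, and the rules of $F_2$ give $Y|n_3\subseteq x$. In the second case, (6) gives the same conclusion with $Y=\mathrm{cl}(y)$.

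By (N), $x|t=a|t$ for some $a\in\mathcal Y$. So $x\supseteq U_a$, a contradiction. $\Box$

### 4.4 The characterization

**Proposition 4.6.** *For a set $S$ of partial interpretations of $At$, the following are equivalent:*

*(a) $S=PS(Q)$ for an FSP-program $Q$ over $At$.*

*(b) $S$ is closed, is balanced and satisfies the grafting condition.*

*In particular, a program $P$ is equivalent to an FSP-program if and only if $PS(P)$ is closed and satisfies the grafting condition.*

Proof: Propositions 3.2 and 3.3 give $(a)\Rightarrow(b)$.

Assume (b). List all pairs $(k,w)$ with $w\subseteq L_k$ and $w\notin S|k$. The list is infinite, since $w$ may be inconsistent. Start with the safe system of Proposition 4.4, which is trivially complete at $0$, and apply Proposition 4.5 to the pairs in turn.

The rules for each head are eventually fixed. These final rules form a system $H$ that is complete at every $d$. Every member of $S$ is a fixed point of $H$. A consistent $x\notin S$ has $x|k\notin S|k$ for some $k$, because $S$ is closed. The stage for $(k,x|k)$ ensures $H(x)\ne x$.

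Let $Q$ consist of the clauses $p\leftarrow U$, where $U\vdash p$ is a rule of $H$ with positive head. This is a purely negative program, of the kind used in [4], with finitely many clauses for each atom. So $Q$ is FSP, and $\Psi_Q(x)^+=H(x)^+$ for all $x$. By completeness and (S1),
$$\neg p\in\Psi_Q(x)\iff p\notin\Psi_Q(x^*)\iff p\notin H(x^*)\iff\neg p\in H(x).$$
Thus $\Psi_Q=H$ and $PS(Q)=S$. The last assertion follows because $PS(P)$ is always balanced. $\Box$

## 5 Consequences and extension to $CC$-programs

Condition (a) of Proposition 4.6 quantifies over infinite programs. Condition (b) can be stated with number quantifiers alone.

**Proposition 5.1.** *For closed $S$, the existence of an FSP-program $Q$ over $At$ with $PS(Q)=S$ is expressed by one arithmetical formula in the sequence $\langle S|j\rangle_{j}$.*

Proof: By compactness, $S$ is balanced exactly when, for each $k$, some number can serve as $m(k)$ in (4). Each candidate is checked on a finite restriction of $S$.

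For $j\ge n,n'$, define a *$j$-instance* to be a quadruple $(E,Y,E',Y')$ satisfying the hypotheses in the definition of fitting, with $\hat S|j$ in place of $\hat S$. By König's lemma and closedness, $(k,n)$ fits $(k',n')$ if and only if, for every $i$, there is $j\ge\max(i,n,n')$ such that each $j$-instance has some $v\in S|j$ satisfying the conclusion on $L_i$. For given $i$ and $j$, this is decidable from $S|j$. $\Box$

Example 3.1 relies on models that differ in finitely many atoms. In the absence of finite differences, closedness is sufficient.

**Proposition 5.2.** *Suppose $S=PS(P)$ is closed, and every set $Y^\sigma\setminus W$ with $Y,W\in\hat S$ is empty or infinite. Then $P$ is equivalent to an FSP-program.*

Proof: For each $k$ there is $n(k)\ge k$ such that, for $Y,W\in\hat S$,
$$Y^\sigma\cap(L_{n(k)}\setminus L_k)\subseteq W\quad\Longrightarrow\quad Y|k\subseteq W.$$
Otherwise compactness gives $Y,W$ with $Y^\sigma\setminus W\subseteq L_k$ and $Y\not\subseteq W$, contrary to the assumption and balance.

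Consider a $(k,n(k))$-graft $(E,Y)$ and a $(k',n(k'))$-graft $(E',Y')$ satisfying the hypotheses of fitting. Proposition 3.2 gives $v\in S$ with $E\subseteq v$ and $E'\subseteq v^*$. Then $Y|k\subseteq v$ and $Y'|k'\subseteq v^*$. So the grafting condition holds. $\Box$

For instance, the hypothesis on differences holds after we add, for each atom $p$, infinitely many new atoms $p^{(i)}$ with clauses $p^{(i)}\leftarrow p$. The grafting condition thus describes exactly what is needed to do without such atoms.

Finally, let $P$ be a normal program with cardinality constraints, or $CC$-program, in the sense of [14]. Its operator $CCGL_P$ is antimonotone and lower-half continuous [14, Propositions 5.3 and 5.5]. Every such operator equals $GL_Q$ for a normal program $Q$ over the same atoms, and $Q$ is FSP exactly when the operator is upper-half continuous [14, Propositions 4.5 and 4.6]. Define partial stable models from $CCGL_P$ as we did from $GL_P$. Then condition (b) of Proposition 4.6 also characterizes the sets realized by normal $CC$-programs with upper-half continuous operator.

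## 6 Conclusions

Over a fixed set of atoms, the only restriction that finite support adds for stable models is closedness. For partial stable models, it adds closedness and the grafting condition. Two questions remain. We have not determined the exact arithmetical complexity of the property in Proposition 5.1, nor whether the grafting condition can be written with fewer quantifier alternations. Our construction is also not effective as it stands, and we do not know whether a realizable set with uniformly computable restrictions $S|j$ is always realized by a recursive FSP-program.
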